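# Controlled Markov chains with constraints enforced by finite buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ergodic control of a communicating Markov chain with finitely many states, a compact action space and $m$ ergodic constraints. Each constraint is enforced along sample paths by a buffer of size $B$, whose overflow is charged at a rate exceeding a Lagrange multiplier. Up to a logarithmic enlargement of the buffers and an error smaller than any prescribed power of $B$, the resulting excess cost is given by a linear program involving only two moments of the buffer contents. For semi-algebraic data the excess cost is either exponentially small or of exact order $B^{-\kappa}$ with $\kappa$ rational. For finitely many actions $\kappa$ is an integer read off from the optimal ergodic occupation measures, and its possible values are exactly $1,\dots,2m$.

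**Keywords.** Controlled Markov chains; ergodic control; control under constraints; ergodic occupation measures; finite buffers; cost–buffer tradeoff.

## 1. Introduction

Borkar (1990), extending Ross (1989), used the convex structure of ergodic occupation measures to show that an ergodic control problem with $m$ constraints has an optimal stationary strategy randomizing in at most $m$ states. Such a strategy meets the constraints only in the limit. Its cumulative excess over a binding constraint typically fluctuates without bound. Here we determine what it costs to meet the constraints with a bounded tolerance, for a chain with finitely many states.

The question comes from the communication and manufacturing systems for which the constrained problem was posed. In these a rate constraint is enforced by a buffer: a queue, a token bucket, a battery. The designer needs to know the *price* $L(B)$ of using buffers of size $B$, that is, the optimal cost including a charge for overflow, minus the optimal cost of the ergodically constrained problem. We assume that the chain is communicating, that the action space is compact and that the charge exceeds a Lagrange multiplier. Three results are proved.

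1. A linear program in the first two moments of the buffer contents has value $\ell(B)\le L(B)$, and $L(tB)\le \ell(B)+CBe^{-\zeta t}$ for all $t\ge1$ (theorem 4.1). Taking $t$ of order $\log B$ makes the error smaller than any given power of $B$.
2. If the data are semi-algebraic, then $L(B)$ is either exponentially small or of exact order $B^{-\kappa}$ for a rational $\kappa\ge 1$. Every such $\kappa$ occurs (theorem 4.2).
3. If the actions are finite in number, $\kappa$ is the length of the longest chain of optimal occupation measures in which each can correct the fluctuations of the next. Its possible finite values are exactly $1,\dots,2m$ (theorem 4.3).

Several individual laws of this kind are known, mostly in terms of mean backlog. Berry & Gallager (2002) found the inverse square law for transmission over a fading channel. Neely (2007) extended it to several users within a logarithmic factor and found an exponential law for piecewise linear costs. [See Miller & Orr (1966), Srivastava & Koksal (2013) and Qu & Varma (2026) for cash balances, batteries and controlled arrivals.] In these works the buffers are the only controlled state. Chen (2026) allows a controlled state, for budgets over a finite horizon, and obtains bounded or square-root regret under assumptions on the optimal solution. We assume no uniqueness, nondegeneracy or regeneration. This admits set-up costs and switching between modes, which produce the higher integer exponents.

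Lower bounds from quadratic test functions are due to Bertsimas *et al* (1994) and Kumar & Kumar (1994). What is new in theorem 4.1 is the converse. The use of semi-algebraic geometry for asymptotics follows Bewley & Kohlberg (1976). The layering of actions by frequency of use in theorem 4.3 is adapted from Zuleger (2020) and Ajdarów (2025), who study a different quantity, the termination time of systems with unbounded counters.

Two limitations should be noted. Unlike Borkar (1990), we take the chain driving the buffers to be finite, and our constants depend on its size. Also, our upper bounds come from the dynamic programming inequality, so they bound the optimal cost without exhibiting a simple strategy.

The problem and the linear program are defined in §2. Section 3 proves the estimates on which everything rests, and §4 states and proves the theorems.

## 2. Notation and problem description

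Let $X_n$, $n\ge0$, be a controlled Markov chain on a finite set $S$, with actions $U_n$ in a compact metric space $D$ and transition probabilities $p(x,y,u)$. Let $k_i(x,u,y)$, $0\le i\le m$, be real costs, and write $k_i(x,u)$ for their means over the next state $y$. The functions $p$ and $k_i$ are continuous in $u$. The chain is assumed *communicating*: the graph with an edge $x\to y$ whenever $p(x,y,u)>0$ for some $u$ is strongly connected.

Let $G$ be the set of ergodic occupation measures, i.e., probability measures $\nu$ on $S\times D$ with $\int p(x,y,u)\,d\nu=\nu(\{y\}\times D)$ for all $y$. Let $H\subset G$ be the set on which $\int k_i\,d\nu\le\alpha_i$, $1\le i\le m$. We suppose $H$ nonempty and put $\alpha_0=\min_H\int k_0\,d\nu$.

Let $z=(k_i-\alpha_i)_{1\le i\le m}$, with units chosen so that $|z_i|\le1$. For $B\ge4$ define buffer contents $Q_n\in[0,B]^m$ and overflows $O_n$ by
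$$Q_{n+1}=\Pi(Q_n+z_n),\qquad O_n=\sum_i(Q_{n,i}+z_{n,i}-B)^+,$$
where $z_n=z(X_n,U_n,X_{n+1})$ and $\Pi$ is the projection onto $[0,B]^m$. Over any interval without overflow, the sum of $k_i-\alpha_i$ is at most $B$. Given a charge $\Lambda$, the price is
$$L(B)=\inf\ \limsup_{N\to\infty}\frac1N\,\mathrm E\sum_{n<N}\big(k_0(X_n,U_n)+\Lambda O_n\big)-\alpha_0,$$
the infimum being over all nonanticipative strategies. We assume that for some $\lambda\in[0,\Lambda)^m$,
$$\int k_0\,d\nu+\sum_i\lambda_i\Big(\int k_i\,d\nu-\alpha_i\Big)\ge\alpha_0,\qquad\nu\in G.\tag{1}$$
By Lagrange multiplier theory this holds for all large $\Lambda$ if $D$ is finite, or if some $\nu\in G$ satisfies all the constraints strictly.

It is convenient to treat the boundary effects as further actions. A *move* $a$ has an origin $x$, a random destination $y$, a random displacement $Z\in\mathbb R^m$ and a cost $c(a)$. There are two kinds.

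- A *genuine* move $(x,u)\in S\times D$ has $y$ distributed as $p(x,\cdot,u)$, $Z=z(x,u,y)$ and $c=k_0(x,u)-\alpha_0$.
- An *adjustment* $(x,\pm e_i)$ has $y=x$ and $Z=\pm e_i$. It costs $0$ for $+e_i$ and $\Lambda$ for $-e_i$.

Write $\mathrm E_a$ for expectation under $a$, and $\mathrm E_w=\int w(da)\,\mathrm E_a$ for a finite measure $w$ on moves. For a function $g$ on $S$ put $\delta g=g(y)-g(x)$. For $f$ on $S\times\mathbb R^m$ put
$$A_af(q)=\mathrm E_af(y,q+Z)-f(x,q).$$
Call $f$ *affine* (respectively *quadratic*) if each $f(x,\cdot)$ is a polynomial of degree at most one (respectively two).

Call $w$ a *flow* if $\mathrm E_w\delta g=0$ for all $g$, and *balanced* if also $\mathrm E_wZ=0$. Its cost is $\int c\,dw$. For a balanced flow with $w(S\times D)=1$, (1) gives
$$\int c\,dw\ge\sum_i(\Lambda-\lambda_i)\,w(S\times\{-e_i\})\ge0.\tag{2}$$
Hence its total mass is at most a constant times $1+\int c\,dw$. Those of cost zero are the optimal $\nu\in H$, with the slack in the constraints carried by adjustments $+e_i$.

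Say that $w$ is *$b$-admissible* if $w(S\times D)=1$ and there are measurable $\bar q_i(a)\in[-b,b]$ and $\bar R_{ij}(a)=\bar R_{ji}(a)\in[-b^2,b^2]$ such that
$$\int\langle A_af\rangle_a\,w(da)=0\quad\text{for all quadratic }f.\tag{3}$$
Here $\langle\cdot\rangle_a$ is the linear functional which fixes constants and replaces $q_i$ by $\bar q_i(a)$ and $q_iq_j$ by $\bar R_{ij}(a)$. Such a $w$ is a balanced flow. Let
$$\ell(b)=\inf\Big\{\int c\,dw:\ w\text{ is $b$-admissible}\Big\}\ge0.$$
This is a linear program in the measures $w,\bar q_iw,\bar R_{ij}w$. Its number of equations does not depend on $b$.

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds both ways. Constants may depend on the model, but not on $B$ or $b$.

## 3. Preliminaries

Given a number $L\ge0$, call $h:S\times\mathbb R^m\to\mathbb R$ a *subsolution* on a cube $I$ if
$$c(a)+A_ah(q)\ge L\,1\{a\in S\times D\}\quad\text{for all moves }a\text{ and all }q\in I.\tag{4}$$

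**Lemma 3.1.** *$L(B)$ does not depend on the initial condition, and $\ell(B)\le L(B)\lesssim1/B$. There is a subsolution $h$ on $[1,B-1]^m$ with $L=L(B)$ such that*
$$|h(x,q)-h(x,q')|\le\Lambda|q-q'|_1,\qquad|h(x,q)-h(y,q)|\lesssim1.$$

*Proof.* Let $V_\beta\ge 0$ be the optimal $\beta$-discounted cost for the running cost $k_0-\min k_0+\Lambda O_n$. It is continuous and satisfies the discounted optimality equation (Hernández-Lerma & Lasserre 1996).

Apply the same actions to buffers started at $q\le q'$. They remain ordered, and the extra overflow of the larger is nonnegative and totals at most $|q'-q|_1$. Thus $V_\beta(x,\cdot)$ is nondecreasing and $\Lambda$-Lipschitz. Any state $y$ can be reached in bounded mean time, during which $Q$ moves by a bounded amount per step. So $V_\beta(x,q)-V_\beta(y,q)\lesssim1$.

By the Arzelà–Ascoli theorem, a limit $h$ of $V_\beta-V_\beta(x_0,0)$ as $\beta\uparrow1$ solves the average cost optimality equation. Hence the optimal cost is constant and attained, and (4) holds for genuine moves. For adjustments (4) is the monotonicity and the Lipschitz bound. Extend $h$ by $h(x,q)=h(x,\Pi q)$.

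Next take a limit point $\mu$ of the time-averaged laws of $(X_n,U_n,Q_n)$ under an optimal strategy. Then $\int[\mathrm E_af(y,\Pi(q+Z))-f(x,q)]\,d\mu=0$ for continuous $f$. Perform the projection one coordinate at a time. A correction by $\pm re_i$, $0\le r\le1$, with midpoint $q'$ changes a quadratic $f$ by exactly
$$r\,A_{(y,\pm e_i)}f(q'\mp e_i/2).$$
Add the corresponding masses to $\mu$. We get a measure on moves and positions in $[-2,B+2]^m$ which has cost $L(B)$ and annihilates $A_af$ for quadratic $f$. Centre the cube at the origin and let $\bar q,\bar R$ be the conditional moments of the position given the move. This shows $\ell(B)\le L(B)$.

Finally, let $w$ be a balanced flow of cost zero with $w(S\times D)=1$. By (4),
$$L(B)\le\mathrm E_w[h(y,q+Z)-h(y,q)].$$
Integrate against $B^{-m}\psi(q/B)$, where $\psi$ is a smooth density supported in $(1/4,3/4)^m$, and transfer the shift to $\psi$. Replacing $h(y,\cdot)$ by $h(x_0,\cdot)$ causes an error $O(1/B)$. After this replacement the first-order term vanishes since $\mathrm E_wZ=0$. The remainder is $O(B\cdot B^{-2})$. QED

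For the rest of this section fix a $b$-admissible $w$, $b\ge1$, of cost $\varepsilon$. **In lemmas 3.2–3.5 the constants depend only on $|S|$ and $m$.** Dividing $q$ and $Z$ by $b$, we may take $b=1$ in the proofs of lemmas 3.2–3.4.

For $x\ne y$ let $J_e$ be the $\mathrm E_w$-mass of the transition $e=(x,y)$. Call $e$ an *edge* if $J_e>0$, and write $\delta_eg=g(y)-g(x)$. For affine $f$ put
$$N(f)=\int\sup_{|q|_\infty\le b}|A_af(q)|\,w(da).$$

**Lemma 3.2.** *Let $f(x,q)=\theta(x)\cdot q+g(x)$. For each edge $e=(x,y)$,*
$$b\,|\delta_e\theta|\lesssim N(f)/J_e,\qquad|\delta_eg|\lesssim b\,|\theta(x)|+N(f)/J_e.$$

*Proof.* For any $v:S\to\mathbb R$ and any level $\tau$,
$$0=\mathrm E_w\,\delta(v-\tau)^+=\mathrm E_w\big[1\{v(x)>\tau\}\,\delta v\big]+\mathrm E_w\big[\,|v(y)-\tau|\;|\delta1\{v>\tau\}|\,\big].$$
Taking $\tau$ midway between the values of $v$ at the ends of $e$ gives $J_e|\delta_ev|\le2\int|\mathrm E_a\delta v|\,dw$. The coefficient of $q$ in $A_af$ is $\mathrm E_a\delta\theta$, so the first claim follows.

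Fix a number $N>N(f)$ and put $r_e=|\theta(x)|+|\theta(y)|+N/J_e$. It suffices to bound the ratios $|\delta_eg|/r_e$. For $S'\subset S$, (3) applied to $1_{S'}(f-\tau)$ gives
$$\mathrm E_w\big[\delta1_{S'}\,(g(y)-\tau)\big]\le N+C\,\mathrm E_w\big[|\delta1_{S'}|\,|\theta(y)|\big].\tag{5}$$

Let $K$ be large, and suppose some ratio exceeds $K^{|S|^2+1}$. There are fewer than $|S|^2$ edges, so for some $\Gamma\in\{1,K,\dots,K^{|S|^2}\}$ no ratio lies in $(\Gamma,K\Gamma]$. Among the edges with ratio above $K\Gamma$, let $e^*$ maximize $J_er_e$, and call the maximum $\sigma$. Note that $\sigma\ge N$.

Call an edge *heavy* if $J_er_e>C_0\sigma$, where $C_0>1$. A heavy edge has ratio at most $\Gamma$, and $N/J_e<r_e/C_0$. By the first claim we can fix $C_0$, independently of $K$, so that
$$r_e\le3\min(|\theta(x)|,|\theta(y)|)$$
on heavy edges. Consider a connected component of the undirected graph of heavy edges. On it the values of $|\theta|$ are comparable, and the oscillation of $g$ is at most $C\Gamma|\theta(y)|$ for every $y$ in the component.

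Let $\tau$ be midway between the values of $g$ at the ends of $e^*$. Choose a representative in each component, and let $S'$ be the union of the components at whose representative $g>\tau$. Then
$$g(y)-\tau\ge-C\Gamma|\theta(y)|\ \text{ on }S',\qquad g(y)-\tau\le C\Gamma|\theta(y)|\ \text{ off }S'.$$
For large $K$ it follows that $S'$ contains the end of $e^*$ where $g>\tau$, but not the other end. So $e^*$ contributes at least $K\Gamma\sigma/2$ to the left side of (5). No heavy edge crosses the boundary of $S'$, so every other edge contributes at least $-CC_0\Gamma\sigma$. The right side of (5) is $\lesssim\sigma$. For large $K$ this is a contradiction. QED

The next lemma shifts the origin of the buffers by an amount depending on the state, so that $N$ becomes a sum of local terms. Given $\gamma:S\to\mathbb R^m$, put
$$\hat f(x,q)=f(x,q+\gamma(x)),\qquad\hat Z=Z-\delta\gamma.$$
Let $\hat A_a$ be defined with $\hat Z$ in place of $Z$, so that $\hat A_a\hat f(q)=A_af(q+\gamma(x))$. For $\theta:S\to\mathbb R^m$ define
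$$\|\theta\|=b\,\mathrm E_w|\delta\theta|+\int|\theta(x)\cdot\mathrm E_a\hat Z|\,dw.$$

**Lemma 3.3.** *There is a $\gamma$ with $|\gamma|\lesssim b$ such that*
$$N(f)\asymp\mathrm E_w|\delta g|+\|\theta\|\quad\text{whenever }\hat f(x,q)=\theta(x)\cdot q+g(x),\tag{6}$$
*and, for every function $F$ from $S$ to the symmetric matrices,*
$$\mathrm E_w|\hat Z^{\mathsf T}F(y)\hat Z|\lesssim b\sum_i\|Fe_i\|.\tag{7}$$

*Proof.* Write a general affine function as $f=\theta\cdot q+g_0$. By lemma 3.2, the linear functional $f\mapsto\delta_eg_0$ is dominated by the sum of the seminorms $C|\theta(x)|$ and $CN(f)/J_e$. By the Hahn–Banach theorem it is the sum of two functionals, one dominated by each. So there is $\gamma_e$, independent of $f$, with
$$|\gamma_e|\lesssim1,\qquad|\delta_eg_0+\theta(x)\cdot\gamma_e|\lesssim N(f)/J_e.$$

Take a spanning forest of maximum total weight for the weights $J_e$, disregarding the directions of the edges. Set $\gamma=0$ at one root in each tree and $\delta_e\gamma=\gamma_e$ on the forest. For $g=g_0+\theta\cdot\gamma$ and a forest edge $e=(x,y)$,
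$$|\delta_eg|=|\delta_eg_0+\theta(x)\cdot\gamma_e+\delta_e\theta\cdot\gamma(y)|\lesssim N(f)/J_e.$$
The ends of any other edge $e$ are joined by a forest path of weights at least $J_e$, so the same bound holds for it. Thus $\mathrm E_w|\delta g|+\mathrm E_w|\delta\theta|\lesssim N(f)$. Since $|\gamma|\lesssim1$,
$$N(f)\asymp\int\Big(|\mathrm E_a\delta\theta|+\big|\theta(x)\cdot\mathrm E_a\hat Z+\mathrm E_a[\delta\theta\cdot\hat Z+\delta g]\big|\Big)dw,$$
and (6) follows.

Equation (3) holds for $\hat A$ with shifted moments, which are still bounded. Apply it to $(\theta(x)\cdot q)^2$. The image of this function under $\hat A_a$ is $\mathrm E_a(\theta(x)\cdot\hat Z)^2$ plus a polynomial with coefficients
$$\lesssim\max|\theta|\,\big(\mathrm E_a|\delta\theta|+|\theta(x)\cdot\mathrm E_a\hat Z|\big).$$
Hence $\mathrm E_w(\theta(x)\cdot\hat Z)^2\lesssim\max|\theta|\,\|\theta\|$. Radial projection of $\theta$ onto the Euclidean ball of radius $|\theta(x_0)|$ does not increase $\|\theta\|$. Therefore
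$$\mathrm E_w\big[1\{x=x_0\}(\theta(x)\cdot\hat Z)^2\big]\lesssim|\theta(x_0)|\,\|\theta\|.$$
Take $\theta=F(\cdot)v$, where $v$ is a unit eigenvector of $F(x_0)$ with eigenvalue $s$. This gives
$$|s|\,\mathrm E_w[1\{x=x_0\}(v\cdot\hat Z)^2]\lesssim\sum_i\|Fe_i\|.$$
Summing over an orthonormal eigenbasis and over $x_0$ proves (7) with $F(x)$ in place of $F(y)$. The difference is $\lesssim\mathrm E_w|\delta F|$. QED

Fix this $\gamma$, and a constant $C_1$ with $|\gamma|_\infty,|\hat Z|_\infty\le C_1b$. For smooth $f$ let
$$Tf(q)=\mathrm E_w|\delta\hat f(\cdot,q)|+\|\nabla\hat f(\cdot,q)\|,\qquad T^*f(q)=\sup_{|q'-q|_\infty\le C_1b}Tf(q').$$
For fixed $q$, $Tf(q)$ is a seminorm in $f$, and $T$ commutes with translations.

**Lemma 3.4.** *For smooth $f$ and all $q$,*
$$\Big|\int\hat A_a\hat f(q)\,dw\Big|\lesssim b\sum_iT^*\partial_if(q),\tag{8}$$
$$Tf(q)\lesssim\int|\hat A_a\hat f(q)|\,dw+b\sum_iT^*\partial_if(q).\tag{9}$$

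*Proof.* Let $P(x,q')=\hat f(x,q)+\nabla\hat f(x,q)\cdot q'$. By Taylor's formula,
$$\int|\hat A_a\hat f(q)-\hat A_aP(0)|\,dw\le\mathrm E_w\sup_{F\in\mathcal F}|\hat Z^{\mathsf T}F(y)\hat Z|,$$
where $\mathcal F=\{\nabla^2\hat f(\cdot,q'):|q'-q|_\infty\le C_1\}$. This is a compact subset of a space of bounded dimension. Choose from $\mathcal F$ a basis of its span with maximal volume. By Cramer's rule, every member of $\mathcal F$ has coordinates in $[-1,1]$ in this basis. Applying (7) to the basis gives
$$\int|\hat A_a\hat f(q)-\hat A_aP(0)|\,dw\lesssim\sum_iT^*\partial_if(q).\tag{10}$$

The linear part of $\hat A_aP$ is $\mathrm E_a\delta\nabla\hat f(\cdot,q)$. The $w$-integral of its modulus is $\lesssim\sum_iT\partial_if(q)$. By (3) applied to $P$, the same bound holds for $|\int\hat A_aP(0)\,dw|$, and (10) gives (8). By (6),
$$Tf(q)\lesssim\int|\hat A_aP(0)|\,dw+\sum_iT\partial_if(q),$$
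and (10) gives (9). QED

For a cube $I$, let $I^{-s}$ be the concentric cube with half-side smaller by $s$. Convolving a subsolution on $I$ with a probability density supported in $[-s,s]^m$ yields a subsolution on $I^{-s}$. Put
$$X(h,I)=\sup_{q\in I}\ b\sum_iT\partial_ih(q).$$

**Lemma 3.5.** *There are a constant $\rho$ and a smooth probability density $\phi$ supported in $[-\rho,\rho]^m$, depending only on $|S|$ and $m$, with the following property. Let $\phi_b=b^{-m}\phi(\cdot/b)$. If $h$ is a smooth subsolution on $I$ and $I^{-2\rho b}$ is nonempty, then*
$$L\le\varepsilon+C\,X(h,I),\tag{11}$$
$$X(h*\phi_b,I^{-2\rho b})\le(\varepsilon-L)^++\tfrac12X(h,I).\tag{12}$$

*Proof.* Take $\rho\ge C_1$ and $\phi$ with $\int|\partial_i\phi|\lesssim1/\rho$. Write $X=X(h,I)$ and
$$s(a,q)=c(a)+\hat A_a\hat h(q)-L\,1\{a\in S\times D\}.$$
On $I^{-\rho b}$ we have $s\ge0$, and by (8),
$$0\le\int s(a,q)\,dw\le\varepsilon-L+CX.$$
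This proves (11).

Let $f=\partial_i(h*\phi_b)$ and $q\in I^{-2\rho b}$. Then $\hat A_a\hat f=s(a,\cdot)*\partial_i\phi_b$. Because $s$ is nonnegative,
$$b\int|\hat A_a\hat f(q)|\,dw\lesssim\rho^{-1}\big((\varepsilon-L)^++X\big).$$
Also $\partial_kf=\partial_ih*\partial_k\phi_b$, so $b^2T^*\partial_kf(q)\lesssim\rho^{-1}X$. Insert these bounds in (9) and choose $\rho$ large. QED

## 4. Proof of the main results

The assumptions of §2 are in force throughout. The first theorem says that the second-moment bound is essentially exact.

**Theorem 4.1.** *There are constants $C$, depending on the model, and $\zeta>0$, depending only on $|S|$ and $m$, such that for all $B\ge4$ and $t\ge1$,*
$$\ell(B)\le L(B),\qquad L(tB)\le\ell(B)+CBe^{-\zeta t}.$$

*Proof.* The first inequality is in lemma 3.1. Let $w$ be $B$-admissible with cost $\varepsilon$, and let $h$ be the subsolution of lemma 3.1 for buffers of size $tB$. We may suppose $\varepsilon<L(tB)$. Then the total mass of $w$ is bounded, by (2).

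Take $b=B$. The first derivatives of $h*\phi_b$ are $\lesssim1$ and its second derivatives are $\lesssim1/b$. Hence
$$X(h*\phi_b,I)\lesssim b\quad\text{for every cube }I.\tag{13}$$
Each further convolution with $\phi_b$ halves $X$, by (12), and reduces the half-side of the cube by $2\rho b$. There is room for at least $t/(4\rho)-C$ such steps. Then (11) gives
$$L(tB)\le\varepsilon+CB\,2^{-t/(4\rho)}.$$
For bounded $t$ this holds anyway, since $L$ is bounded. Take the infimum over $w$. QED

Call the model *semi-algebraic* if $D$ is a compact semi-algebraic subset of a Euclidean space and $p,k_0,\dots,k_m$ are semi-algebraic in $u$. This includes finite $D$, and polynomial data on a polytope.

**Theorem 4.2.** *For a semi-algebraic model, exactly one of the following holds.*

*(i) $\ell(B)=0$ for some $B$, and $L(B)\lesssim e^{-\zeta'B}$ for some $\zeta'>0$.*

*(ii) $L(B)\asymp\ell(B)\asymp B^{-\kappa}$ as $B\to\infty$, for a rational number $\kappa\ge1$.*

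*Every rational $\kappa\ge1$ occurs, already for $m=1$.*

*Proof.* We use three standard facts (Bochnak *et al* 1998; van den Dries 1998). Projections of semi-algebraic sets are semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic function of one variable is eventually zero or is asymptotic at infinity to a nonzero multiple of a rational power.

By Carathéodory's theorem, a bounded number of atoms $(a,\bar q,\bar R)$ suffices in the definition of $\ell$. So $\ell$ is semi-algebraic. If it vanishes somewhere, theorem 4.1 gives (i). Otherwise $\ell(b)\asymp b^{-\kappa}$ with $\kappa$ rational, and $\kappa\ge1$ by lemma 3.1. It remains to show $L(B)\lesssim B^{-\kappa}$. We do so by applying lemma 3.5 at all dyadic scales.

*Step 1: comparable flows.* Select semi-algebraically an $s$-admissible flow $\sum_j\omega_j(s)\,\mathrm{Dirac}(a_j(s))$ of cost at most $2\ell(s)$. Let $w_b$ be its average over $s\in[b/2,b]$. Then $w_b$ is $b$-admissible, with cost $\varepsilon_b\lesssim b^{-\kappa}$. Denote its seminorm by $N_b$. We claim that for large $b$,
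$$N_b(f)\lesssim N_{b/2}(f)\quad\text{for all affine }f.\tag{14}$$

As $f$ varies, the coefficients of $\omega_j(s)A_{a_j(s)}f$ range over a fixed finite-dimensional space of semi-algebraic functions $\psi(s)$. For large $s$ this space has a basis $\psi_k(s)\sim s^{\beta_k}$ with distinct exponents. The functions $b^{-\beta_k}\psi_k(b\sigma)$ converge uniformly on $1/4\le\sigma\le1$ to the powers $\sigma^{\beta_k}$, which are linearly independent on every interval. Thus, for $\psi=\sum c_k\psi_k$, the averages of $|\psi|$ over $[b/2,b]$ and over $[b/4,b/2]$ are both $\asymp\sum|c_k|b^{\beta_k}$. This proves (14).

*Step 2: change of scale.* Let unprimed symbols refer to $w_b$ and primed ones to $w_{b/2}$. Put $d=\gamma-\gamma'$, so that $|d|\lesssim b$. Apply (14), and (6) at both scales, to the affine functions $g(x)$ and $\theta(x)\cdot(q-\gamma'(x))$. This gives
$$\mathrm E_w|\delta g|\lesssim\mathrm E_{w'}|\delta g|,\qquad\|\theta\|+\mathrm E_w|\theta(x)\cdot\delta d|\lesssim\|\theta\|'.\tag{15}$$

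For smooth $f$ let $F(x,q)=f(x,q+\gamma'(x))$, so that $\hat f(x,q)=F(x,q+d(x))$. Along an edge $e=(x,y)$,
$$|\delta_e\hat f(\cdot,q)|\le|\delta_eF(\cdot,q+d(y))|+\sup_{q'}|\nabla F(x,q')\cdot\delta_ed|.$$
Here and below the supremum is over $|q'-q|_\infty\le Cb$. By (15), $\mathrm E_w|\delta\hat f(\cdot,q)|\lesssim\sup T'f(q')$, and likewise for each $\partial_if$. The part of $\int|\nabla\hat f(x,q)\cdot\mathrm E_a\hat Z|\,dw$ due to moves with origin $x_0$ is at most $\|\nabla F(\cdot,q+d(x_0))\|$, which is also $\lesssim\sup T'f(q')$. Hence
$$Tf(q)\lesssim\sup_{q'}\Big(T'f(q')+b\sum_iT'\partial_if(q')\Big).$$
Taking $f=\partial_ih*\phi_b$, we obtain for smooth $h$
$$X(h*\phi_b,I^{-Cb})\lesssim X'(h,I).\tag{16}$$

*Step 3: iteration.* Fix a large $b_0$ and let $b_k=2^kb_0$. Let $h$ be the subsolution of lemma 3.1 for buffers of size $B$. Put $h_0=h*\phi_{b_0}$, and obtain $h_k$ from $h_{k-1}$ by $r+1$ convolutions with $\phi_{b_k}$. Here $r$ is a constant to be chosen.

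Let $X_k$ be the value of $X$ for $h_k$ and $w_{b_k}$, on the cube which remains after the shrinkages required by (16) and (12). These total at most $C(r+1)b_k$. We have $X_0\lesssim1$ by (13). By (16) and $r$ applications of (12),
$$X_k\le2\varepsilon_{b_k}+C2^{-r}X_{k-1}.$$
Choose $r$ with $C2^{-r}\le2^{-\kappa-1}$. Then $X_k\lesssim b_k^{-\kappa}$. The construction can be continued until $b_k\asymp B$, and (11) then gives $L(B)\lesssim B^{-\kappa}$.

*Step 4: examples.* Let $S=\{\pm1\}$, with the next state $y$ uniform whatever the action. Take
$$D=[-\tfrac12,\tfrac12],\quad k_1=u+y/2,\quad\alpha_1=0,\quad k_0=|u|^\kappa-u,\quad\lambda=1,\quad\Lambda=2.$$
The cost of a balanced flow is $\int|u|^\kappa dw$ plus the mass of its adjustments. Equation (3) with $f=q^2$ shows that $\int|u|\,dw$ plus this mass is at least $1/(8b)$. So $\ell(b)\gtrsim b^{-\kappa}$.

Conversely, let $\eta\asymp1/b$ solve $\eta^2-b\eta+1/4=0$. The uniform measure on $S\times\{\pm\eta\}$ satisfies (3) with $\bar q=x/2-(b/2)\operatorname{sign}u$ and $\bar R=0$. Its cost is $\eta^\kappa$. QED

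**From now on $D$ is finite.** We identify the exponent in terms of the original constrained problem.

Call a set $M$ of moves *optimal* if it is the support of a nonzero balanced flow of cost zero. Thus $M$ is the support of an optimal $\nu\in H$, together with adjustments for its slack constraints. Under the moves of $M$, the origins of these moves split into closed communicating *classes*. For optimal sets write $M\succ M'$ if:

(a) $M'\subset M$, and the origins of the moves of $M'$ lie in one class of $M$;

(b) whenever $\theta\in\mathbb R^m$ and $g:S\to\mathbb R$ satisfy $\mathrm E_a[\theta\cdot Z+\delta g]=0$ for all $a\in M$, we have $\theta\cdot Z+\delta g=0$ almost surely under every $a\in M'$.

Condition (b) says that $M'$ creates no noise in a direction in which $M$ cannot steer the buffers. Let $\kappa\ge1$ be the supremum of the lengths $k$ of chains $M_1\succ\dots\succ M_k$, repetitions being allowed. Then $\kappa=\infty$ exactly when $M\succ M$ for some $M$.

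**Theorem 4.3.** *Let $D$ be finite. If $\kappa=\infty$, then $L(B)$ is exponentially small. Otherwise $\kappa\le2m$ and $L(B)\asymp B^{-\kappa}$ as $B\to\infty$. Each of the values $1,\dots,2m$ occurs.*

The proof is divided into four lemmas and an example. By (1) and linear programming duality, there is $v:S\to\mathbb R$ such that $c(a)+\lambda\cdot\mathrm E_aZ+\mathrm E_a\delta v\ge0$ for every move. Replace $c$ by this expression and $h$ by $h-\lambda\cdot q-v$. This changes neither (4) nor the cost of a balanced flow, and $h$ retains the bounds of lemma 3.1 up to constants. So we may assume $c\ge0$, and then $c=0$ on every optimal set.

Let $W(M)$ be the space of vectors $\mathrm E_wZ$, where $w$ ranges over the signed flows supported in $M$. By linear duality, $\theta\perp W(M)$ if and only if some $g$ satisfies the hypothesis of (b). We also use the maximum principle: if $\mathrm E_a\delta g=0$ for all $a\in M$, then $g$ is constant on each class of $M$.

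Given a chain $M_1\succ\dots\succ M_k$, let $x_0$ be the origin of a move in $M_k$. Let $S_j$ be the class of $M_j$ containing $x_0$, and let $W_j=W(M_j)$. Put $S_0=S$ and $W_0=\mathbb R^m$.

**Lemma 4.1.** *There is $g:S\to\mathbb R^m$ such that, after $Z$ is replaced by $Z+\delta g$,*
$$\mathrm E_aZ\in W_j\quad\text{and}\quad Z\in W_{j-1}\text{ almost surely},\qquad a\in M_j,\ 1\le j\le k.\tag{17}$$

*Proof.* By duality, each $j$ has a $g_j$ with $\mathrm E_a[Z+\delta g_j]\in W_j$ on $M_j$. Suppose $g$ serves for all indices below $j$. On $M_j$ we have $\mathrm E_a\delta(g_j-g)\in W_{j-1}$. So $g_j-g$ is constant modulo $W_{j-1}$ on each class of $M_j$. Subtract these constants from $g_j$, and set $g_j=g$ outside the classes. Now $g_j-g\in W_{j-1}$ everywhere, so $g_j$ serves for all indices up to $j$. This proves the first assertion. The second follows from (b), applied to $(\theta,\theta\cdot g)$ with $\theta\perp W_{j-1}$. QED

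This replacement does not affect balanced flows, the spaces $W(M)$ or the relation $\succ$. Inequality (4) persists for $h(x,q-g(x))$ on a cube smaller by a constant.

**Lemma 4.2.** *If there is a chain of length $k$, then $L(B)\lesssim B^{-k}$.*

*Proof.* Assume (17). Say that a family of functions or distributions $F_B$ is $O_j$ if $B^jF_B(B\,\cdot)$ is bounded in the space of distributions on $(0,1)^m$ as $B\to\infty$. Differentiation maps $O_j$ into $O_{j+1}$, and bounded translations preserve $O_j$. If $0\le F'\le F$ and $F$ is $O_j$, then so is $F'$.

Write $h(x,q)=h_0(q)+\tilde h(x,q)$ with $h_0=h(x_0,\cdot)$. We show by induction that
$$\partial_vh_0\text{ is }O_j\text{ for }v\in W_j,\qquad\tilde h(x,\cdot)\text{ is }O_j\text{ for }x\in S_j.\tag{18}$$
For $j=0$ this is lemma 3.1. Assume it for $j-1$, and let $a\in M_j$. Then $x,y\in S_{j-1}$ and $Z\in W_{j-1}$. Hence $\partial_Z^2h_0$ and $\nabla\tilde h(y,\cdot)$ are $O_j$, and Taylor's formula gives
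$$A_ah=\partial_{\mathrm E_aZ}\,h_0+\mathrm E_a\delta\tilde h+O_j.\tag{19}$$

Integrate (19) against a balanced flow with support $M_j$. The first two terms on the right vanish. By (4), every $A_ah$ with $a\in M_j$ is nonnegative, and it is at least $L(B)$ for the genuine moves. Therefore $L(B)\lesssim B^{-j}$ and each of these $A_ah$ is $O_j$.

Integrating (19) against signed flows now gives the first half of (18). It then follows from (19) and (17) that $\mathrm E_a\delta\tilde h$ is $O_j$ for $a\in M_j$. By the maximum principle, the values of $\tilde h$ on $S_j$ are fixed linear combinations of these quantities. This gives the second half. QED

The program defining $\ell(B)$ is now finite, with coefficients polynomial in $B$. It has finitely many bases, so one basis is optimal for all large $B$. We thus have an optimal solution $w=w_B$ in which each weight $w(a)$ is a rational function of $B$. Each weight, and $\ell(B)$ itself, is either zero for large $B$ or of the order of an integer power of $B$.

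**Lemma 4.3.** *If $\ell(B)\lesssim B^{-k}$ for an integer $k\ge1$, then there is a chain of length $k$.*

*Proof.* Let $x_0$ be the origin of a genuine move with weight of order one, and put $S_0=S$. For $j=1,\dots,k$ define
$$M_j=\{a:\ a\text{ has origin in }S_{j-1}\text{ and }w(a)\gtrsim B^{j-k}\}.$$
We show inductively that $M_j$ is optimal, and let $S_j$ be its class containing $x_0$. Note that $c=0$ on $M_j$, and that any other move with origin in $S_{j-1}$ has weight $O(B^{j-1-k})$.

Let $\chi$ be the indicator of $S_{j-1}$. For $j\ge2$, a move that can leave $S_{j-1}$ is not in $M_{j-1}$, so its weight is $O(B^{j-2-k})$. Since inflow equals outflow,
$$\mathrm E_w|\delta\chi|=O(B^{j-2-k}).$$
For $j=1$ the left side is zero.

Fix $\theta\in\mathbb R^m$ and $g:S\to\mathbb R$, and let $f=\theta\cdot q+g(x)$. Equation (3) for $\chi f$ gives
$$\sum_{a\in M_j}w(a)\,\mathrm E_a[\theta\cdot Z+\delta g]=O(B^{j-1-k}).$$
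So the restriction of $w$ to $M_j$ satisfies the fixed linear equations defining a balanced flow, up to this error. It is therefore within $O(B^{j-1-k})$ of an exact solution supported in $M_j$. For large $B$ that solution is strictly positive on $M_j$. Thus $M_j$ is optimal, and (a) holds for $M_j,M_{j+1}$ by construction.

Suppose now that $\mathrm E_a[\theta\cdot Z+\delta g]=0$ on $M_j$. Equation (3) for $\chi f^2$ gives
$$\mathrm E_w\big[\chi(x)(\theta\cdot Z+\delta g)^2\big]=O(B)\,O(B^{j-1-k})+O(B^2)\,O(B^{j-2-k})=O(B^{j-k}).$$
The moves of $M_{j+1}$ have weights $\gtrsim B^{j+1-k}$, so $\theta\cdot Z+\delta g=0$ almost surely under each of them. This is (b). QED

If $\kappa=\infty$, lemma 4.2 shows that $\ell(B)$ decays faster than every power. It then vanishes for large $B$, and theorem 4.1 gives exponential decay of $L(B)$. If $\kappa<\infty$, lemma 4.3 shows that $\ell(B)$ is not $O(B^{-\kappa-1})$. Hence $B^{-\kappa}\lesssim\ell(B)\le L(B)\lesssim B^{-\kappa}$.

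**Lemma 4.4.** *Suppose $\kappa<\infty$. In any chain of length $k$, we have $W_{j+2}\ne W_j$ for $0\le j\le k-2$, and $W_j\ne\{0\}$ for $j<k$. Consequently $\kappa\le2m$.*

*Proof.* Assume (17). Let $M$ consist of the moves of $M_{j+1}$ with origin in $S_{j+1}$. This set is the support of a flow and has one class. Under its moves $Z\in W_j$ almost surely. If $M$ is optimal and $W(M)=W_j$, then (b) follows from the maximum principle, so $M\succ M$. This is impossible when $\kappa<\infty$.

If $W_j=\{0\}$, both conditions hold at once. Suppose instead that $W_{j+2}=W_j$. Since $M_{j+2}\subset M\subset M_{j+1}$, we have $W(M)=W_j$. Take a flow with support $M$. Subtract a signed flow on $M_{j+2}$ with the same mean displacement, and add a large multiple of a balanced flow with support $M_{j+2}$. The result is a balanced flow with support $M$, so $M$ is optimal. Both cases are therefore excluded.

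The spaces $W_j$ decrease. In a chain of length $2m+1$ we would thus have $W_{2m}=\{0\}$, which has just been excluded. QED

*Example.* A server moves between a hub and $2m$ stations $(i,\pm)$, $1\le i\le m$. At every step a fresh fair sign $\omega$ is drawn and recorded in the next state. The moves are as follows.

- Staying at the hub gives $Z=\omega e_m$.
- Staying at $(i,\pm)$ gives $Z=\pm e_i$.
- Travel in either direction between the hub and $(i,\pm)$, $i\ge2$, gives $Z=\omega e_{i-1}$.
- Travel between the hub and $(1,\pm)$ gives $Z=0$ and incurs a unit fee.

Put $k_i=Z_i$, $\alpha_i=0$, $k_0=\text{fee}-\sum_iZ_i$, $\lambda_i=1$ and $\Lambda=2$. After the normalization of $c$, only the fee and the adjustments have positive cost.

Let $M_{2m}$ consist of the stays at the hub. Obtain $M_{2i-1}$ from $M_{2i}$ by adding the stays at $(i,\pm)$. For $i\ge2$, obtain $M_{2i-2}$ from $M_{2i-1}$ by adding travel to and from $(i,\pm)$. These sets are optimal. The space $W(M_{2i-1})$ is spanned by $e_i,\dots,e_m$, and so is $W(M_{2i-2})$ for $i\ge2$. It follows that $M_1\succ\dots\succ M_{2m}$.

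Suppose $M\succ M$. The stays at a single station are not balanced, so the one class of $M$ includes the hub. Let $i\ge2$ be the least index of a station in it, or $i=m+1$ if there is none. Then $\theta=e_{i-1}$, $g=0$ violates (b). Hence $\kappa$ is finite, and $\kappa=2m$.

Now delete the stations $(1,\pm)$. The chain $M_2\succ\dots\succ M_{2m}$ survives, and $\kappa$ is finite as before. In every chain $W_1\perp e_1$, so lemma 4.4 gives $\kappa=2m-1$. The smaller values are obtained from these examples with fewer constraints, by adding constraints with $k_i\equiv\alpha_i$. This completes the proof of theorem 4.3. QED

*Remark.* Theorem 4.3 gives an operational meaning to the randomizations counted by Ross and Borkar. Let $D$ be finite, let $S$ be a single class under every stationary strategy, and let the optimal $\nu$ be unique, with $m'$ binding constraints. Optimal sets then differ only in the placement of adjustments, so $\kappa$ is $1$ or $\infty$.

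The signed flows of total mass zero on the support of $\nu$ form a space whose dimension is the number of extra actions used by $\nu$. By uniqueness, this space maps injectively to the $m'$ binding coordinates of $\mathrm E_wZ$. If all $m'$ permitted extra actions are used, then $W(M)=\mathbb R^m$ and the price is exponentially small. If fewer are used, the price is of order $1/B$, unless the directions in which the buffers cannot be steered are free of noise in the sense of (b).

## References

Ajdarów M 2025 Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006

Berry R A, Gallager R G 2002 Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48: 1135–1149

Bertsimas D, Paschalidis I C, Tsitsiklis J N 1994 Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. *Ann. Appl. Probab.* 4: 43–75

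Bewley T, Kohlberg E 1976 The asymptotic theory of stochastic games. *Math. Oper. Res.* 1: 197–208

Bochnak J, Coste M, Roy M-F 1998 *Real algebraic geometry* (Berlin: Springer)

Borkar V S 1990 Controlled Markov chains with constraints. *Sādhanā* 15: 405–413

Chen Z 2026 Online resource allocation with an endogenous Markov state: fewer LP solves earn more. arXiv:2610.09577

Hernández-Lerma O, Lasserre J B 1996 *Discrete-time Markov control processes* (New York: Springer)

Kumar S, Kumar P R 1994 Performance bounds for queueing networks and scheduling policies. *IEEE Trans. Autom. Control* 39: 1600–1611

Miller M H, Orr D 1966 A model of the demand for money by firms. *Q. J. Econ.* 80: 413–435

Neely M J 2007 Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inf. Theory* 53: 3095–3113

Qu T, Varma S M 2026 Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351

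Ross K W 1989 Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.* 37: 474–477

Srivastava R, Koksal C E 2013 Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage. *IEEE/ACM Trans. Networking* 21: 1049–1062

van den Dries L 1998 *Tame topology and o-minimal structures* (Cambridge: University Press)

Zuleger F 2020 The polynomial complexity of vector addition systems with states. In *Foundations of software science and computation structures*, Lecture Notes in Computer Science 12077 (Cham: Springer)
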